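# The Threshold Cost of Rectifier Networks on Boolean Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

On Boolean inputs, a two-layer network of rectified linear units (ReLUs) can be rewritten as a two-layer threshold network by spending one threshold unit on each weight and bias of its hidden layer. We show that this is nearly optimal, even when only the predicted label has to be preserved. There are networks of $n$ ReLUs, each reading $s$ inputs, for which every equivalent two-layer threshold network has $\Omega(ns/\log^2(ns))$ hidden units. In particular, three ReLUs on $d$ bits can be worth $\Omega(d/\log^2 d)$ threshold units. The bound allows arbitrary real weights and survives approximation: under an explicit distribution, asymptotically smaller threshold networks have error at least $1/4-o(1)$. As a consequence, we determine exactly which rectifier architectures admit a dimension-independent two-layer conversion of the kind given by Pan and Srikumar. We also give a lower bound for wide networks on few inputs.

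## 1. Introduction

One way to measure the power of an activation function is to count the threshold units needed to imitate it. Pan and Srikumar (2016) did this for the rectifier $R(t)=\max(0,t)$. They showed that a two-layer classifier with $n$ ReLUs equals a three-layer threshold network with $2^n$ units in its first layer. When all the output weights have the same sign, two layers and $2^n-1$ hidden units suffice, and on real inputs this number can be necessary.

Their lower bound counts the faces of a decision boundary, so it does not apply to discrete inputs. They contrast it with a result of Martens et al. (2013): on $d$ Boolean inputs, quadratically many threshold units, namely $O(nd)$, reproduce the real-valued output of a ReLU network exactly.

This leaves the case in which the inputs and the output are both Boolean. A classifier has to match only a sign, and only at finitely many points, so a much cheaper conversion is conceivable. We therefore ask: *How many threshold units is a ReLU worth when the network computes a Boolean function?* Our contributions are:

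1. We show that the worst-case cost of replacing $n\ge3$ ReLUs of fan-in $s$ in a two-layer network is $ns$, up to a factor $O(\log^2(ns))$. The lower bound holds for every fixed error rate below $1/4$.
2. We show that the two-layer conversion of Pan and Srikumar extends to exactly one architecture with mixed signs. For every other mixed architecture, including their three-unit running example, the cost grows almost linearly with $d$.
3. We show that $n$ ReLUs sharing only $d$ inputs can require $\Omega(n\sqrt d/\log^4(nd))$ threshold units.

### 1.1 Separating Activation Functions: Related Work

The closest earlier result is that of Maass, Schnitger and Sontag (1991). To separate sigmoid from threshold networks, they proved that the exclusive-or of two majorities has no two-layer threshold network of bounded size. Three ReLUs compute that function, so their theorem already implies that the cost of three ReLUs is unbounded. We borrow the idea of taking the exclusive-or of two halfspaces. Their function, however, needs only $O(\log^2 d)$ threshold units (Lemma 3). We know of no earlier lower bound that is polynomial in $d$ for a fixed number of ReLUs.

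DasGupta and Schnitger (1996) separate two smooth units from $\Omega(\log d)$ threshold units at any depth. Their result assumes differentiability and does not cover rectifiers. On real inputs, exclusive-or patterns are a classical obstruction for two-layer threshold networks; see Brightwell et al. (1996).

Mukherjee and Basu (2017) ask whether ReLUs can substantially outperform threshold gates on Boolean inputs. They observe a gap of order $d$ for real-valued outputs. Their example is a linear function, so the gap disappears when the output is thresholded. The depth lower bounds of Krishnan and Mossel (2026) also concern real-valued outputs.

Two standard methods for Boolean outputs are communication complexity and random restrictions. The communication bounds of Vardi et al. (2021) apply equally to ReLUs and thresholds, and so do not separate them. Impagliazzo, Paturi and Saks (1997) use restrictions that make each first-layer gate depend on at most one free variable. Our main proof aims at a similar end state, but it uses cancellation among the weights to get beyond the square-root bounds that restrictions give. Section 4 follows the restriction-and-counting method of Kane and Williams (2016).

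## 2. What is a ReLU worth?

Inputs are vectors $\mathbf x\in\{0,1\}^d$ and labels are $\pm1$. We set $\operatorname{sgn}(t)=1$ for $t\ge0$ and $\operatorname{sgn}(t)=-1$ otherwise. The *fan-in* of a unit is the number of its nonzero input weights. Logarithms are in base two, and $[n]=\{1,\dots,n\}$.

### 2.1 Threshold networks

A two-layer threshold network with $m$ hidden units computes $\operatorname{sgn}F(\mathbf x)$, where

$$F(\mathbf x)=w_0+\mathbf w\cdot\mathbf x+\sum_{k=1}^m w_k\operatorname{sgn}Z_k(\mathbf x) \tag{1}$$

and each $Z_k$ is affine. All parameters are arbitrary real numbers. Our lower bounds allow the direct connections $\mathbf w\cdot\mathbf x$, and our upper bounds do not use them.

Split the input variables into two parts. A *rectangle* is a set of four inputs $\{a,a'\}\times\{b,b'\}$, where $a,a'$ are assignments to the first part and $b,b'$ to the second. A hidden unit is *one-sided* on a rectangle if its output there depends on at most one of the two parts.

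**Lemma 1.** *Suppose a rectangle has one label at $(a,b)$ and $(a',b')$, and the opposite label at $(a',b)$ and $(a,b')$. If all hidden units of a two-layer threshold network are one-sided on the rectangle, the network misclassifies at least one of the four inputs.*

*Proof.* The identity $F(a,b)+F(a',b')=F(a',b)+F(a,b')$ holds for each term of (1), and hence for $F$. If all four predictions were right, one side would be nonnegative and the other negative. ∎

### 2.2 Rectifier networks

A two-layer rectifier network computes $\operatorname{sgn}\big(w_0+\sum_{k=1}^n w_kR(a_k(\mathbf x))\big)$ with affine $a_k$. A unit is *positive* or *negative* according to the sign of $w_k$.

Our running example has inputs $p,u,q,v\in\{0,1\}^D$. Put

$$L=1+\sum_{i=1}^D2^i(p_i-u_i),\qquad L'=1+\sum_{i=1}^D2^i(q_i-v_i),\qquad B=2^{D+2}. \tag{2}$$

Both $L$ and $L'$ are odd integers of absolute value less than $B/2$. Since $R(t)=(t+|t|)/2$,

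$$B+R(L+L')-R(L-L')-R(L'+B)=\tfrac12\big(|L+L'|-|L-L'|\big). \tag{3}$$

The right side is nonzero and has the sign of $LL'$. So three ReLUs decide whether the two comparisons of binary numbers, $p\ge u$ and $q\ge v$, have the same outcome. The network has one positive and two negative units, like the running example of Pan and Srikumar.

For the general construction, take $G$ copies of these variables, which we call *groups*. Now $p,u,q,v$ are arrays indexed by $[G]\times[D]$. Group $g$ has its own forms $L_g,L_g'$ and a switch bit $z_g$. Define

$$f_{G,D}=\operatorname{sgn}\Big(B+\sum_{g=1}^G\big[R(L_g+L'_g-2Bz_g)-R(L_g-L'_g-2Bz_g)-R(L'_g+B-2Bz_g)\big]\Big).$$

This network has $3G$ ReLUs of fan-in at most $4D+1$, and $G(4D+1)$ inputs. Setting $z_g=1$ turns off all three units of group $g$. If $g$ is the only group with $z_g=0$, then (3) gives $f_{G,D}=\operatorname{sgn}(L_gL'_g)$.

Next we define a distribution $\mu$ on inputs. For an array $P$ indexed by $[G]\times[D]$, let $P^{g,i}$ be the result of replacing the entries $(g,i')$ with $i'>i$ by zero. Choose $g\in[G]$, $i,j\in[D]$ and $P,Q\in\{0,1\}^{[G]\times[D]}$ uniformly and independently. The input is formed as follows:

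- $p=P^{g,i}$ and $q=Q^{g,j}$;
- $u$ has a single one, at $(g,i)$, and $v$ has a single one, at $(g,j)$;
- $z_g=0$, and all other switches equal one.

If $P_{g,i}=1$, then $L_g\ge1$. Otherwise $L_g\le1+(2^i-2)-2^i=-1$. The same holds for $Q_{g,j}$ and $L_g'$. On these inputs, therefore,

$$f_{G,D}=+1\iff P_{g,i}=Q_{g,j}. \tag{4}$$

**Theorem 1 (Main Theorem).** *Let $N=GD$ and $h=\lceil\log(N+1)\rceil$. Under $\mu$, every two-layer threshold network with $m$ hidden units disagrees with $f_{G,D}$ with probability at least*

$$\frac14-3h\sqrt{\frac mN}.$$

*In particular, computing $f_{G,D}$ exactly requires $m\ge N/(144h^2)$.*

For the running example, $G=1$ and $d$ is about $4D$. Any fixed error rate below $1/4$ then requires $\Omega(d/\log^2d)$ threshold units, although three ReLUs make no errors.

The full proof is in the supplementary material; its outline is as follows. We assign to each weight vector a number called its *resolution*. A random subset sum of the weights rarely lands in a given interval of that length. Yet $O(h^2)$ bits suffice to locate any subset sum to within that length.

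For each threshold unit, we compare the resolutions of its weights on $p$ and on $q$. An entropy argument produces changes $P\to P'$ and $Q\to Q'$ that flip the two bits in (4), while nearly cancelling on the lower-resolution side of every unit. The randomness on the other side hides what remains of the change. All units are then one-sided on the resulting rectangle, and Lemma 1 applies.

**Discussion.** The constant $1/4$ cannot be raised. Use the $2G$ hidden units $\operatorname{sgn}(L_g-Bz_g)$ and $\operatorname{sgn}(L'_g-Bz_g)$, and predict $+1$ when at least two of them are positive. Under $\mu$ this fails exactly when $P_{g,i}=Q_{g,j}=0$, which has probability $1/4$. In the running example, two threshold units are thus asymptotically as accurate as any $o(d/\log^2d)$ units.

## 3. Converting ReLU networks to threshold networks

We now compare Theorem 1 with the two conversions described in the introduction. We then explain why the construction uses large weights.

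### 3.1 The Cost in Width and Fan-in

The upper bound is the simulation of Martens et al. (2013). We include a short proof that records its dependence on the fan-in.

**Lemma 2.** *On Boolean inputs, a two-layer network of $n$ ReLUs of fan-in at most $s$ is equivalent to a two-layer threshold network with at most $n(s+1)$ hidden units.*

*Proof.* Let $a(\mathbf x)=b+\sum_ic_ix_i$, and let $C$ exceed the maximum of $|a|$ on the cube. Then

$$R(a(\mathbf x))=b\,\mathbf 1[a(\mathbf x)\ge0]+\sum_ic_i\,\mathbf 1[a(\mathbf x)-C(1-x_i)\ge0].$$

Each indicator is an affine function of one threshold unit. ∎

**Theorem 2.** *For all $n\ge3$ and $s\ge5$, the worst-case number of hidden threshold units needed to replace a two-layer network of $n$ ReLUs of fan-in at most $s$ on Boolean inputs lies between*

$$\Omega\big(ns/\log^2(ns)\big)\quad\text{and}\quad n(s+1).$$

*Proof.* The upper bound is Lemma 2. For the lower bound, apply Theorem 1 with $G=\lfloor n/3\rfloor$ and $D=\lfloor(s-1)/4\rfloor$, padding with units that never fire. Then $ns/40\le N\le ns$. ∎

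### 3.2 Conversions That Do Not Depend on the Dimension

Consider two-layer rectifier networks on $\{0,1\}^d$ with $n_1$ positive and $n_2$ negative units. Let $T(n_1,n_2,d)$ be the least number such that each of them equals a two-layer threshold network with at most that many hidden units.

**Theorem 3.** *Let $n=n_1+n_2$.*

1. *If $n_1n_2\le1$, then $T(n_1,n_2,d)\le2^n-1$ for every $d$.*
2. *If $n_1n_2\ge2$ and $d\ge5$, then $c\,d/\log^2d\le T(n_1,n_2,d)\le n(d+1)$, where $c>0$ is an absolute constant.*

*Proof.* The case $n_1n_2=0$ is due to Pan and Srikumar. It follows from $\sum_kR(a_k)=\max_{S\subseteq[n]}\sum_{k\in S}a_k$, where the empty set contributes a constant.

If $n_1=n_2=1$, the network can be written as $\operatorname{sgn}(w_0+R(a)-R(b))$. For $w_0\ge0$ it is positive exactly when $b\le w_0$ or $b\le w_0+a$. For $w_0<0$ it is positive exactly when $w_0+a\ge0$ and $w_0+a\ge b$. Two threshold units suffice in either case.

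In part 2, the upper bound is Lemma 2. The lower bound for $(n_1,n_2)=(1,2)$ is Theorem 1 with $G=1$ and $D=\lfloor(d-1)/4\rfloor$.

Negating the output weights and bias gives a network of type $(2,1)$, which computes $-f_{1,D}$ on the support of $\mu$. On a finite domain, a threshold network can be negated at no cost, by replacing $F$ with $-F-\varepsilon$ for small $\varepsilon>0$. So the same bound holds for type $(2,1)$. Every remaining case follows by adding units that never fire. ∎

The same-sign hypothesis in the two-layer conversion of Pan and Srikumar can therefore be dropped only when $n\le2$.

### 3.3 The Role of Large Weights

The weights in (2) have $\Theta(D)$ bits. The next lemma shows that an exclusive-or of two halfspaces with small weights cannot give a comparable lower bound.

**Lemma 3.** *Suppose the affine functions $L,L'$ satisfy $1\le|L|,|L'|\le W$ on the cube, where $W\ge2$. Then $\operatorname{sgn}(LL')$ has a two-layer threshold network with $O(\log^2W)$ hidden units.*

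*Proof.* Let $A(t)$ count the powers of two in $[1,2W]$ that are at most $|t|$. It is a sum of $O(\log W)$ threshold indicators. Put

$$F=\sum_\lambda\big[A(L+\lambda L')-A(L-\lambda L')\big],$$

where $\lambda$ runs over the integer powers of two in $[1/(2W),W]$.

If $LL'>0$, every term is nonnegative. Some $\lambda$ satisfies $1/2<\lambda L'/L\le1$, and for this $\lambda$,

$$|L-\lambda L'|<\tfrac12|L|,\qquad \tfrac32|L|<|L+\lambda L'|\le2W.$$

The largest power of two not exceeding $|L+\lambda L'|$ lies in $[1,2W]$ and exceeds $|L-\lambda L'|$. Hence $F>0$. Replacing $L'$ by $-L'$ negates $F$, which settles the case $LL'<0$. ∎

For two majorities we may take $W=O(d)$. This gives the bound quoted in Section 1.1.

## 4. Wide Networks on Few Inputs

The groups in Theorem 1 use disjoint inputs, so its bound never exceeds the total dimension $d$. A different construction gives bounds larger than $d$ when many ReLUs share the same inputs.

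**Theorem 4.** *For all sufficiently large $d$ and all $3\le n\le2^{d/2}$, some two-layer network of $n$ ReLUs on $\{0,1\}^d$ requires*

$$\Omega\big(n\sqrt d/\log^4(nd)\big)$$

*hidden units in every equivalent two-layer threshold network.*

For example, $d$ ReLUs can be worth $d^{3/2-o(1)}$ threshold units. The proof, in the supplementary material, replaces the bit $Q_{g,j}$ in (4) by a hard function of about $\log n$ bits. After a random restriction, few threshold units depend on both sides, and those units alone must compute the hard function.

## 5. Conclusions

On Boolean inputs, converting a two-layer rectifier classifier into a two-layer threshold classifier costs one unit per weight in the worst case, up to a squared logarithm. This holds for every width from three upward, and even if a constant fraction of errors is allowed. It identifies exactly the architectures whose conversion cost is independent of the dimension.

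Two gaps remain. We do not know whether the logarithmic factors in Theorem 2 are needed. Also, when the cost is measured by the width $n$ and the total dimension $d$, our lower bounds are $\max(d,n\sqrt d)$ up to logarithms, while the upper bound is $O(nd)$. These agree up to logarithms only when $n$ is polylogarithmic in $d$.

---

# Supplementary Material

## Proof of Theorem 1

Recall that $N=GD$ and $h=\lceil\log(N+1)\rceil$. We may assume $m\le N$, since otherwise the claimed error bound is negative. Put $K=(N+1)^{2h}$, so that $\log K\le2h^2$.

**Step 1: The resolution of a weight vector**

For $\alpha\in\mathbb R^N$ and a set $J$ of coordinates, define

$$\operatorname{gap}(\alpha,J)=\min\Big\{\Big|\sum_{l\in J}\varepsilon_l\alpha_l\Big|:\ \varepsilon\in\{-1,0,1\}^J,\ \varepsilon\ne0\Big\},$$

with $\operatorname{gap}(\alpha,\emptyset)=\infty$. This is the least distance between the sums of $\alpha$ over two distinct subsets of $J$. The *resolution* of $\alpha$ is

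$$\rho(\alpha)=\max_{|J|=2h}\operatorname{gap}(\alpha,J),$$

and a maximizing set $J$ is a *witness*. If $N<2h$, we put $\rho(\alpha)=0$.

The following lemma is an approximate form of the standard argument with maximal dissociated sets, familiar from inverse Littlewood–Offord theory (Tao and Vu, 2009).

**Lemma 4.** *Let $\alpha\in\mathbb R^N$ and $\rho=\rho(\alpha)$.*

*(a) Suppose $\rho>0$ and $\tilde\alpha$ agrees with $\alpha$ on at least $h$ coordinates of a witness. Then for uniform $P\in\{0,1\}^N$ and every real $c$,*

$$\Pr\big[\tilde\alpha\cdot P+c\in[-\rho,\rho)\big]\le2^{1-h}.$$

*(b) There is a coloring $\chi_\alpha$ of $\{0,1\}^N$ with at most $K$ colors such that $|\alpha\cdot(P-P')|\le\rho$ whenever $P$ and $P'$ have the same color.*

*Proof.* (a) Select $h$ witness coordinates on which the vectors agree, and condition on all other bits. The $2^h$ equally likely values of $\tilde\alpha\cdot P+c$ are pairwise at least $\rho$ apart. At most two lie in $[-\rho,\rho)$.

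(b) Let $J$ be maximal under inclusion subject to $\operatorname{gap}(\alpha,J)>\rho$. Passing to a subset cannot decrease the gap, so $|J|\le2h-1$.

For $l\notin J$, maximality gives a nontrivial signed sum over $J\cup\{l\}$ of absolute value at most $\rho$. This sum must involve $l$. Hence

$$\alpha_l=\sum_{l'\in J}\varepsilon_{l,l'}\alpha_{l'}+e_l,\qquad \varepsilon_{l,l'}\in\{-1,0,1\},\quad|e_l|\le\rho.$$

Such an expression also exists for $l\in J$, with $e_l=0$.

Color $P$ by the integers $\sum_l\varepsilon_{l,l'}P_l$ for $l'\in J$. If $\rho>0$, also record $\lfloor(e\cdot P-e_*)/\rho\rfloor$, where $e_*$ is the minimum of $e\cdot P$ over the cube. There are at most $2h$ recorded integers, and each takes at most $N+1$ values. If $P$ and $P'$ have the same color, then $|\alpha\cdot(P-P')|=|e\cdot(P-P')|\le\rho$. ∎

**Step 2: Pairing the inputs**

Fix a threshold network with $m$ hidden units. Let $\alpha_k,\beta_k\in\mathbb R^{[G]\times[D]}$ be the weights of unit $k$ on $p$ and on $q$. On the input generated from $(g,i,j,P,Q)$, its pre-activation is

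$$Z_k(P,Q)=\alpha_k^{g,i}\cdot P+\beta_k^{g,j}\cdot Q+c_k,$$

where $c_k$ depends on $(g,i,j)$ but not on $P$ or $Q$.

The *dominant vector* of unit $k$ is $\beta_k$ if $\rho(\alpha_k)\le\rho(\beta_k)$, and $\alpha_k$ otherwise. If the dominant vector has positive resolution, fix a witness for it. Group $g$ *owns* unit $k$ if more than $h$ of the $2h$ coordinates of this witness lie in $\{g\}\times[D]$. Each unit has at most one owner. Writing $m_g$ for the number of units owned by $g$, we have $\sum_gm_g\le m$.

We color the arrays $P$ in two ways. The global coloring is

$$\Phi(P)=\big(\chi_{\alpha_k}(P)\big)_{k\in[m]}.$$

It has at most $K^m$ colors.

The local coloring $\Phi_{g,j}$ depends on $g$ and $j$, but not on $i$. For each unit $k$ owned by $g$, let $\tau=\tau(k,j)$ be the largest index in $[D]$ such that

$$\rho(\alpha_k^{g,\tau})\le\rho(\beta_k^{g,j}). \tag{5}$$

Skip $k$ if there is no such index. Let $\Phi_{g,j}(P)$ be the list of the colors $\chi_{\alpha_k^{g,\tau}}(P)$ for the remaining units owned by $g$. It takes at most $K^{m_g}$ values.

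Now fix $(g,i,j)$. Partition the arrays $P$ into *cells* according to the values of

$$\Phi(P),\qquad\Phi_{g,j}(P),\qquad P_{g,i+1},\dots,P_{g,D}.$$

In each cell, fix a maximum matching between the arrays with $P_{g,i}=0$ and those with $P_{g,i}=1$. Let $P'$ be the partner of $P$, and put $P'=P$ if $P$ is unmatched.

Define $Q\mapsto Q'$ in the same way, exchanging $(\alpha,i,P)$ with $(\beta,j,Q)$ and keeping the same owners. For fixed $(g,i,j)$, both maps are bijections. Therefore each of the four pairs

$$(P,Q),\quad(P',Q),\quad(P,Q'),\quad(P',Q') \tag{6}$$

is uniformly distributed. When $(g,i,j)$ is also random, each pair generates an input with distribution $\mu$.

**Step 3: Most arrays are matched**

Let $\delta_{g,i,j}=\Pr[P'=P\mid g,i,j]$. If a fraction $\theta$ of a cell has $P_{g,i}=1$, then a fraction $|1-2\theta|$ of that cell is unmatched. The binary entropy function satisfies $(1-2\theta)^2\le2(1-H_2(\theta))$ by Pinsker's inequality. Averaging over cells and applying Jensen's inequality gives

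$$\delta_{g,i,j}^2\le2\big(1-H(P_{g,i}\mid\Phi,\Phi_{g,j},P_{g,i+1},\dots,P_{g,D})\big),$$

where $H$ denotes Shannon entropy in bits.

Write $P_g=(P_{g,1},\dots,P_{g,D})$. Neither coloring depends on $i$, so the chain rule gives

$$\sum_{i=1}^D\delta_{g,i,j}^2\le2\big(D-H(P_g\mid\Phi,\Phi_{g,j})\big)\le2\big(D-H(P_g\mid\Phi)+m_g\log K\big).$$

Subadditivity gives $\sum_gH(P_g\mid\Phi)\ge H(P\mid\Phi)\ge N-m\log K$. Thus, for every $j$,

$$\sum_{g,i}\delta_{g,i,j}^2\le4m\log K\le8mh^2.$$

There are $N$ pairs $(g,i)$. By Cauchy–Schwarz, and by the same argument for $Q$,

$$\Pr[P'=P]\le h\sqrt{8m/N},\qquad\Pr[Q'=Q]\le h\sqrt{8m/N}. \tag{7}$$

**Step 4: Each unit is usually one-sided**

Fix $(g,i,j)$ and a unit $k$. We claim that, after possibly exchanging the two sides, there is a number $r\ge0$ with

$$|\alpha_k^{g,i}\cdot(P-P')|\le r\quad\text{for all }P, \tag{8}$$

$$\Pr_Q\big[\beta_k^{g,j}\cdot Q+c\in[-r,r)\big]\le2^{1-h}\quad\text{for all real }c. \tag{9}$$

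If $r=0$, then (9) is automatic because the interval is empty. Also, $P-P'$ vanishes at $(g,i')$ for all $i'>i$. Hence

$$\alpha_k^{g,i}\cdot(P-P')=\alpha_k^{g,\tau}\cdot(P-P')\qquad\text{for }i\le\tau\le D, \tag{10}$$

where $\alpha_k^{g,D}=\alpha_k$.

*Suppose $g$ does not own $k$.* By symmetry, assume that $\beta_k$ is dominant, and take $r=\rho(\beta_k)\ge\rho(\alpha_k)$. Since $\Phi(P)=\Phi(P')$, Lemma 4(b) and (10) give (8). If $r>0$, at least $h$ coordinates of the chosen witness lie outside group $g$. On these coordinates $\beta_k^{g,j}$ agrees with $\beta_k$, so Lemma 4(a) gives (9).

*Suppose $g$ owns $k$.* By symmetry, assume that $\rho(\alpha_k^{g,i})\le\rho(\beta_k^{g,j})$, and take $r=\rho(\beta_k^{g,j})$. The index $\tau$ in (5) exists and is at least $i$. Since $\Phi_{g,j}(P)=\Phi_{g,j}(P')$, Lemma 4(b), (5) and (10) give (8). Lemma 4(a), applied to $\beta_k^{g,j}$ itself, gives (9). This proves the claim.

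If neither $Z_k(P,Q)$ nor $Z_k(P,Q')$ lies in $[-r,r)$, then by (8), replacing $P$ with $P'$ changes neither sign. In that event the unit is one-sided on the four inputs (6). Conditional on $P$, each of $Q$ and $Q'$ is uniform. By (9), the unit fails to be one-sided with probability at most $2^{2-h}$. A union bound gives

$$\Pr[\text{some unit is not one-sided}]\le m2^{2-h}\le4m/N. \tag{11}$$

**Step 5: Counting errors**

Suppose that $P'\ne P$, that $Q'\ne Q$, and that all units are one-sided. The two changes flip $P_{g,i}$ and $Q_{g,j}$ respectively. By (4), the inputs (6) form a rectangle labeled as in Lemma 1, so at least one of them is misclassified.

Let $\eta$ be the error probability under $\mu$. The expected number of errors among the four inputs is $4\eta$. By (7) and (11),

$$4\eta\ge1-2h\sqrt{8m/N}-4m/N.$$

Since $m\le N$ and $h\ge1$, it follows that

$$\eta\ge\frac14-(\sqrt2\,h+1)\sqrt{\frac mN}\ge\frac14-3h\sqrt{\frac mN}.$$

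Setting $\eta=0$ gives $m\ge N/(144h^2)$. ∎

## Proof of Theorem 4

We use two published facts.

**Anti-concentration** (Erdős, 1945; Kane and Williams, 2016, Lemma 2.1). Suppose an affine function of independent uniform bits has at least $w$ coefficients of absolute value at least $\lambda>0$. Then it lies in any given interval of length $\lambda$ with probability $O(1/\sqrt{w+1})$.

**Counting** (Kane and Williams, 2016, Corollary 2.1, based on a bound of Roychowdhury, Siu and Orlitsky). For all sufficiently large $t$, some function $\varphi:\{0,1\}^t\to\{\pm1\}$ requires $\Omega(2^t/t^2)$ hidden units in a two-layer threshold network.

For bounded $n$, Theorem 3 already gives the claim, so assume that $n$ is large. Set

$$t=\lfloor\log n\rfloor-1,\qquad D=\lfloor d/(t+3)\rfloor\ge1,\qquad\kappa=t+\lceil\log D\rceil,$$

and let $\varphi$ be the hard function above.

**Step 1: The rectifier network**

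The inputs are $p,u,v\in\{0,1\}^D$ and $q_1,\dots,q_D\in\{0,1\}^t$. Any remaining inputs are unused, and we fix them to zero. Let $L$ be as in (2). For $\sigma\in\{0,1\}^t$, let $|\sigma|$ be its number of ones and let $\bar\sigma\in\{\pm1\}^t$ have entries $2\sigma_l-1$. Define

$$\ell_\sigma=\sum_{j=1}^D(4t+1)^j\big(2\,\bar\sigma\cdot q_j-(2|\sigma|-1)v_j\big).$$

The network is

$$f=\operatorname{sgn}\sum_{\sigma}\varphi(\sigma)\big[R(\ell_\sigma+2^{-D-1}L)-R(\ell_\sigma)\big].$$

It has $2^{t+1}\le n$ ReLUs.

Restrict the inputs at random as follows. Choose $i,j\in[D]$ independently and uniformly, and let $u$ and $v$ be the $i$th and $j$th unit vectors. Give uniform random values to $p_{i'}$ for $i'<i$ and to $q_{j'}$ for $j'<j$. Set $p_{i'}=0$ for $i'>i$ and $q_{j'}=0$ for $j'>j$. Only $p_i$ and $q_j$ remain free.

In $\ell_\sigma$, the factor multiplying $(4t+1)^j$ equals $1$ if $q_j=\sigma$, and is at most $-1$ otherwise. The later terms vanish. The earlier terms have total absolute value at most $2t\sum_{j'<j}(4t+1)^{j'}<(4t+1)^j/2$. Hence $|\ell_\sigma|\ge1$, and $\ell_\sigma>0$ exactly when $q_j=\sigma$.

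Since $|2^{-D-1}L|<1$, only the term $\sigma=q_j$ survives in $f$. The restricted function is therefore

$$f=(2p_i-1)\,\varphi(q_j). \tag{12}$$

**Step 2: Few threshold units depend on both sides**

Consider a threshold unit with weight $\alpha_{i'}\in\mathbb R$ on $p_{i'}$ and weights $\beta_{j'}\in\mathbb R^t$ on $q_{j'}$. Put $b_{j'}=\|\beta_{j'}\|_\infty$. After the restriction, the unit computes $\operatorname{sgn}(Z+\alpha_ip_i+\beta_j\cdot q_j)$, where

$$Z=c_{i,j}+\sum_{i'<i}\alpha_{i'}p_{i'}+\sum_{j'<j}\beta_{j'}\cdot q_{j'}.$$

Call the unit *mixed* if it depends on both $p_i$ and $q_j$. We show that

$$\Pr[\text{the unit is mixed}]=O\big(t\sqrt{\kappa/D}\big). \tag{13}$$

Let $\pi_{i,j}$ be this probability conditional on $(i,j)$. It is zero unless $\alpha_i\ne0$ and $b_j>0$. A mixed unit satisfies both of the following conditions, where the intervals depend only on $(i,j)$.

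- **(A)** For some $p_i\in\{0,1\}$, we have $|Z+\alpha_ip_i|\le tb_j$. This confines $Z$ to $8t$ intervals of length $b_j/2$.
- **(B)** For some $q_j\in\{0,1\}^t$, we have $|Z+\beta_j\cdot q_j|\le|\alpha_i|$. This confines $Z$ to $2^t$ intervals of length $2|\alpha_i|$.

*Pairs with $|\alpha_i|\ge b_j>0$.* Fix $j$, and list the indices $i$ with this property in increasing order. For the $w$th of them, $Z$ has at least $w-1$ coefficients of absolute value at least $b_j$. Condition (A) and anti-concentration give $\pi_{i,j}=O(t/\sqrt w)$. The sum over these $i$ is $O(t\sqrt D)$.

*Pairs with $b_j>|\alpha_i|>0$.* Fix $i$. Assign each such $j$ to the class $a\in\{0,1,2,\dots\}$ determined by

$$2^a|\alpha_i|\le b_j<2^{a+1}|\alpha_i|.$$

Order the nonempty classes by their smallest members. Call the first $2\kappa+2$ classes *early*, or all of them if there are fewer.

If $j$ is the $w$th member of its class, then $Z$ has at least $w-1$ coefficients of absolute value at least $b_j/2$. Condition (A) again gives $\pi_{i,j}=O(t/\sqrt w)$. A class of size $M$ thus contributes $O(t\sqrt M)$. By Cauchy–Schwarz, the early classes together contribute $O(t\sqrt{\kappa D})$.

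If $j$ is not in an early class, then each of the $2\kappa+2$ early classes has a member before $j$. At least $2\kappa$ of these classes have $a\ge2$, and among them we can choose $\kappa$ whose values of $a$ have the same parity. This gives $\kappa$ coefficients of $Z$ whose absolute values $\gamma_1<\dots<\gamma_\kappa$ satisfy

$$\gamma_1\ge4|\alpha_i|,\qquad\gamma_{l+1}>2\gamma_l.$$

By induction, $\gamma_l-\sum_{l'<l}\gamma_{l'}\ge\gamma_1$. The subset sums of these coefficients are therefore pairwise at least $4|\alpha_i|$ apart. Conditioning on the other bits shows that each interval in (B) has probability at most $2^{-\kappa}$. Hence $\pi_{i,j}\le2^{t-\kappa}\le1/D$, and these indices $j$ together contribute at most $1$.

Adding the two cases gives $\sum_{i,j}\pi_{i,j}=O(Dt\sqrt{\kappa D})$. Dividing by $D^2$ proves (13).

**Step 3: The mixed units compute the hard function**

Suppose a threshold network with $m$ hidden units computes $f$. By (13), some restriction leaves $m'=O(mt\sqrt{\kappa/D})$ mixed units. Let $F(p_i,q_j)$ be the function (1) after that restriction.

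By (12), the difference $F(1,\sigma)-F(0,\sigma)$ is nonzero and has the sign of $\varphi(\sigma)$. The direct connections and the units that are not mixed contribute a constant to this difference. Each mixed unit contributes a linear combination of two threshold functions of $\sigma$.

Thus $\varphi$ has a two-layer threshold network with $2m'$ hidden units, and so $m'=\Omega(2^t/t^2)$. Since $2^t\ge n/4$, $D=\Omega(d/t)$ and $t,\kappa=O(\log(nd))$, we conclude that

$$m=\Omega\Big(\frac{2^t}{t^3}\sqrt{\frac D\kappa}\Big)=\Omega\Big(\frac{n\sqrt d}{\log^4(nd)}\Big).\qquad∎$$
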